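# Sharp Growth and Smoothness Conditions on the Terminal Cost in the Maximum Principle for Damped Strings and Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns damped hyperbolic equations in one space dimension with finite-energy data, a bounded distributed control, and a cost depending on the control and the terminal velocity. For strings of Lipschitz density, the maximum principle is shown to be necessary if the derivative of the terminal integrand grows at most quadratically. For every larger power it can fail, even for the uniform damped string with a smooth convex cost. We also determine when the cost has the usual first-order expansion under square needle variations at all regular points. Over all equations satisfying the energy inequality, this is guaranteed by an $\alpha$-Hölder derivative exactly when $\alpha>1/3$. For the uniform hinged beam with viscous damping, the condition is $\alpha>1/7$.

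## 1. Introduction

Vibrating structures are commonly controlled by minimizing a functional of their terminal state together with the control effort. The maximum principle [1] was carried over to second-order hyperbolic equations by Barnes [2], and further one-dimensional structures were treated in [3]. Following [2], Kucuk and Yildirim [4] state it for damped equations of order at most four. Their terminal integrand $G(x,w_t)$ is only assumed to be continuously differentiable in $w_t$. Their proof changes the control on a square of area $\varepsilon$ and expands the cost to first order in $\varepsilon$.

The Hilbert space theory [5] applies to costs that are differentiable on the energy space, which for an integrand corresponds to quadratic growth. Ball and Mizel [6] showed that minimizers of variational integrals can violate the Euler–Lagrange equation. Expansions under changes on small sets are studied for elliptic equations in [7]. To our knowledge, neither the growth nor the smoothness needed in the setting of [2–4] has been determined.

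In the present paper both are found, for one control and a cost depending on the control and the terminal velocity.

1. For strings of Lipschitz density, the maximum principle holds if $|G_p(x,p)|\le C(1+p^2)$. For the uniform string, no growth condition is needed without damping, but the exponent $2$ cannot be raised under any positive viscous damping (Theorem 6).
2. For the uniform hinged beam, a needle changes the terminal velocity by $O(\varepsilon^{7/8})$ in $L^2$, and this is optimal. The critical Hölder exponent of $G_p$ is $1/7$. For $G=|p|^{8/7}$ and constant needles applied to the beam at rest, the expansion holds exactly when the remaining time is a rational multiple of $\pi$ (Theorems 7 and 8).
3. For the whole class of equations the corresponding exponents are $3/4$ and $1/3$. Strings attain them with densities of any concave modulus of continuity weaker than Lipschitz. For Lipschitz densities, uniform continuity of $G_p$ is enough (Theorems 7 and 9).

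The first result limits the maximum principle itself, and the other two limit its proof by square needles. In particular, the exponent $5/4$ in [4, (29)] has to be replaced by $3/4$, and the expansion [4, (53)] does not follow from continuous differentiability. All solutions here are finite-energy solutions; see Remark 1.

Several ingredients are borrowed. The dependence of the periodic Schrödinger kernel on the arithmetic of time was analyzed by Kapitanski and Rodnianski [8], and we use the same theta-sum estimate [9]. One-dimensional $L^p$ wave bounds are known for Lipschitz [10] and BV coefficients [11]. Rough densities were used to concentrate waves in [12, 13], whereas we use them to spread waves. Resonant coefficients go back to [14], our averaged equation is the coupled-mode system of Bragg gratings [15], and Baire's theorem is used for related counterexamples in [16].

## 2. Mathematical Formulation of the Systems

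On $\Omega=(0,\ell)\times(0,T)$ consider the equation of [4],
$$\mu(x)w_{tt}+N(x)[w]+M(x)[w_t]=f(x,t),\tag{1}$$
with homogeneous boundary conditions and initial data of finite energy. Let $Sg=w_t(\cdot,T)$ for the solution with force $g$ and zero data. We write $\|\cdot\|_r$ for $L^r$ norms and assume the energy inequality
$$\|Sg\|_2\le C\int_0^T\|g(\cdot,t)\|_2\,dt.\tag{2}$$
The examples come from two cases, with a constant $\gamma\ge0$. The *string*, with continuous density $\mu>0$ on $[0,\ell]$, is
$$\mu(x)(w_{tt}+2\gamma w_t)-w_{xx}=f,\qquad w=0\ \text{ at }x=0,\ell.\tag{3}$$
The *beam*, with $\ell=\pi$, is
$$w_{tt}+2\gamma w_t+w_{xxxx}=f,\qquad w=w_{xx}=0\ \text{ at }x=0,\pi.\tag{4}$$

For the *uniform* string, $\mu=1$, extend functions oddly and $2\ell$-periodically. Riemann's formula gives $Sg=\int_0^T\mathcal P_s\,g(\cdot,T-s)\,ds$, where
$$\mathcal P_s\phi(x)=\tfrac12e^{-\gamma s}[\phi(x+s)+\phi(x-s)]+\int_{-s}^s\kappa(x',s)\phi(x-x')\,dx'.\tag{5}$$
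Here $\kappa=\partial_s[\frac12e^{-\gamma s}I_0(\gamma\sqrt{s^2-x^2})]$, with $I_0$ the modified Bessel function. Thus $\kappa$ is smooth and even in $x$, and $\kappa(0,0)=-\gamma/2$.

For a general string, put $y=\int_0^x\sqrt\mu\in(0,L)$ and $Q(y)=\frac14\log\mu(x)$, so that $x=X(y)=\int_0^ye^{-2Q}$. If the force is $g$, then $V=e^{\gamma t+Q}w$ and $F=e^{\gamma t-3Q}g$ satisfy
$$V_{tt}+A_QV=F+\gamma^2V,\qquad A_Q=-e^{-Q}\partial_ye^{2Q}\partial_ye^{-Q},$$
with Dirichlet conditions. Define
$$S_QF=\int_0^T\cos\big((T-t)A_Q^{1/2}\big)F(\cdot,t)\,dt.$$
For $y\le y'$ the Green function of $A_Q$ is $e^{Q(y)+Q(y')}X(y)(\ell-X(y'))/\ell$. For fixed $L$, uniform convergence of $Q$ therefore gives norm resolvent convergence. Hence $(Q,F)\mapsto S_QF$ is continuous from $C[0,L]\times L^2$ to $L^2$.

Since the Green function is bounded, $\|A_Q^{-1/2}\phi\|_2\le C\|\phi\|_1$. For zero data, Duhamel's formula and Gronwall's inequality then give $\sup_t\|V(t)\|_2\le C\|F\|_1$. As $e^{\gamma T+Q}Sg=S_QF+\gamma^2S_QV-\gamma V(T)$, we obtain
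$$\|e^{\gamma T+Q}Sg-S_QF\|_2\le C\|g\|_{L^1(\Omega)}.\tag{6}$$

If $Q$ is Lipschitz, extend $Q$ evenly and $V,F$ oddly to the circle of length $2L$. Let $P\phi(y)=\phi(-y)$ and $a=V_t-V_y+Q'V$. Direct differentiation gives
$$a_t+a_y+Q'Pa=F+\gamma^2V,\qquad V_t=\tfrac12(a-Pa).\tag{7}$$
The operator $\partial_y+Q'P$ is skew-adjoint because $Q'$ is odd. The function $S_QF$ is the odd part of $a(T)$, where $a$ solves (7) with $\gamma=0$ and $a(0)=0$.

**Remark 1.** Assumption (A1) of [4] asks for additional derivatives of the state, including $w_{tt}\in L^2(\Omega)$. We do not impose it, and the optimal state of Theorem 6(c) does not satisfy it. Even for the uniform string and beam it cannot hold for all admissible controls. The closed graph theorem would give $\|w_{tt}\|_2\le C\|g\|_\infty$ for zero data. This is false for the resonant forces $\sin nx\cos nt$ and $\sin nx\cos n^2t$, respectively.

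## 3. The Control Problem and Its Needle Variations

The admissible controls are the measurable functions with $|f|\le1$. The performance index is
$$J(f)=\int_0^\ell G(x,w_t(x,T))\,dx+\int_\Omega H(x,t,f)\,dx\,dt.\tag{8}$$
We assume that $G$ and $G_p$ are continuous on $[0,\ell]\times\mathbb R$, that $G$ is bounded below, and that $H$ is continuous on $\overline\Omega\times[-1,1]$. This is a special case of the index in [4], without integral constraints.

Let $f^\circ$ be admissible with $J(f^\circ)<\infty$. Let $p^\circ\in L^2$ be its terminal velocity and put $\psi=G_p(\cdot,p^\circ)$. The adjoint variable $v$ is defined by transposition:
$$\int_\Omega vg=-\int_0^\ell\psi\,Sg\qquad(g\in L^\infty(\Omega)).\tag{9}$$
This corresponds to $\lambda_0=-1$ in [4]; being the only multiplier, $\lambda_0$ cannot vanish. By (2), $v$ exists if $\psi\in L^2$. If $S$ is bounded from $L^\infty$ to $L^\infty$, then $\|v\|_1\le C\|\psi\|_1$, so by density $v$ exists for $\psi\in L^1$. For the uniform string $v(\cdot,T-s)=-\mathcal P_s\psi$. When $\gamma=0$, this formula defines $v$ for every measurable $\psi$.

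With $\mathcal H(z,u)=v(z)u-H(z,u)$, the maximum principle reads
$$\mathcal H(z,f^\circ(z))=\max_{|u|\le1}\mathcal H(z,u)\qquad\text{for a.e. }z\in\Omega.\tag{10}$$

Fix another admissible $f$ and a point $z=(x_0,t_0)\in\Omega$. Put
$$\delta=\sqrt\varepsilon,\qquad s=T-t_0,\qquad R_\varepsilon=[x_0,x_0+\delta]\times[t_0,t_0+\delta].$$
Let $g=f-f^\circ$, $f_\varepsilon=f^\circ+g1_{R_\varepsilon}$, $h_\varepsilon=S(g1_{R_\varepsilon})$ and $D=\mathcal H(\cdot,f)-\mathcal H(\cdot,f^\circ)$.

**Definition 2.** The point $z$ is *regular* if $\int_{R_\varepsilon}D=\varepsilon D(z)+o(\varepsilon)$. The *needle expansion* holds at $z$ if
$$J(f_\varepsilon)-J(f^\circ)=-\varepsilon D(z)+o(\varepsilon).\tag{11}$$

If $v\in L^1$, almost every point is regular. By (9), the left side of (11) equals $-\int_{R_\varepsilon}D+\rho_\varepsilon$, where
$$\rho_\varepsilon=\int_0^\ell\big[G(x,p^\circ+h_\varepsilon)-G(x,p^\circ)-\psi h_\varepsilon\big]\,dx.$$
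At a regular point, (11) is therefore equivalent to $\rho_\varepsilon=o(\varepsilon)$.

For $0<\alpha\le1$, *problem* $(P_\alpha)$ has zero initial data, $G=|p|^{1+\alpha}$, $H=0$ and $f^\circ=0$. This control is optimal, $v=0$, and every point is regular. Hölder's inequality gives
$$\rho_\varepsilon\ge c\|h_\varepsilon\|_1^{1+\alpha}.\tag{12}$$

## 4. Sharp Conditions on the Terminal Cost

Three lemmas precede the theorems. The first gives upper bounds for the response to a needle, and the other two give lower bounds.

**Lemma 3.** *Let $|g|\le2$ and let $\delta$ be small.*

(a) *Under (2), $\|h_\varepsilon\|_2\le C\varepsilon^{3/4}$.*

(b) *For the beam, $\|h_\varepsilon\|_2\le C\varepsilon^{7/8}$.*

(c) *For the beam, if $g$ is constant and $s/\pi$ is rational, then $\|h_\varepsilon\|_1\le C_s\varepsilon$.*

(d) *For a string of Lipschitz density, $S$ is bounded from $L^\infty$ to $L^\infty$. If $g$ is supported within distance $\delta$ of $z$, then*
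$$|Sg(x)|\le C\delta^2+C\delta\sum_\pm1_{\{|x-x^\pm|\le C\delta\}}.\tag{13}$$
*Here $x^\pm$ are the positions at time $T$ of the two reflected characteristics through $z$, and $C$ does not depend on $z$.*

*Proof.* (a) The right side of (2) is at most $C\delta\cdot\delta^{1/2}$.

(b) For large $n$, the velocity of the $n$th mode at time $\tau$ after a unit impulse is
$$e^{-\gamma\tau}(\cos\nu_n\tau-\gamma\nu_n^{-1}\sin\nu_n\tau),\qquad\nu_n=\sqrt{n^4-\gamma^2}.$$
For all $n$ it is thus $e^{-\gamma\tau}\cos n^2\tau+O(n^{-2})$ on $[0,T]$. Consequently $\|h_\varepsilon-K_\varepsilon\|_\infty\le C\varepsilon$, where
$$\int_0^\pi K_\varepsilon\sin nx\,dx=\int_{R_\varepsilon}g\,e^{-\gamma(T-t)}\cos\big(n^2(T-t)\big)\sin nx\,dx\,dt.\tag{14}$$

Fix $x$ and put $B(\lambda)=\int_0^\delta g(x,t_0+\tau)e^{(\gamma+i\lambda)\tau}d\tau$. The time integral in (14) has modulus at most $|B(n^2)|$. Plancherel's theorem gives $\|B\|_2^2\le C\delta$ and $\|B'\|_2^2\le C\delta^3$. An interval $I$ of length $1/\delta$ contains at most $1+\delta^{-1/2}$ squares, and
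$$\sup_I|B|^2\le2\delta\int_I|B|^2+2\delta^{-1}\int_I|B'|^2.$$
Summing over a partition of $\mathbb R$ gives $\sum_n|B(n^2)|^2\le C\delta^{3/2}$. Minkowski's inequality in $x$ yields $\|K_\varepsilon\|_2\le C\delta^{7/4}=C\varepsilon^{7/8}$.

(c) Up to a constant factor, $K_\varepsilon$ is obtained by applying the Fourier multiplier $e^{in^2s}\beta(n)$ to the odd periodic extension of $1_{[x_0,x_0+\delta]}$ and taking the real part. Here $\beta(\xi)=\int_0^\delta e^{(\gamma-i\xi^2)\tau}d\tau$. The sequence $e^{in^2s}$ is periodic, so it acts as a finite combination of translations. It suffices to show that $b(x)=\sum_{n\in\mathbb Z}\beta(n)e^{inx}$ satisfies $\|b\|_1\le C\delta$.

Integration by parts gives
$$|\beta(\xi)|\le C\delta(1+\delta\xi^2)^{-1},\qquad|\beta'(\xi)|\le C\delta^{3/2}(1+\delta\xi^2)^{-1/2}.$$
Thus $\|b\|_2\le C\delta^{3/4}$ and $\|(1-e^{ix})b\|_2\le C\delta^{5/4}$. Apply the Cauchy–Schwarz inequality with the first bound on $|x|\le\sqrt\delta$ and with the second on the rest of $[-\pi,\pi]$. Each part contributes $O(\delta)$.

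(d) Integration of (7) along the lines $y-t=\text{const}$ and Gronwall's inequality give the $L^\infty$ bound. Next let $a_0$ solve $(\partial_t+\partial_y)a_0=F$ with zero data, and write $x_0=X(y_0)$. Then $|a_0|\le C\delta$, and $a_0$ vanishes unless $y-t$ is within $C\delta$ of $\pm y_0-t_0$ modulo $2L$.

Each line $y-t=\text{const}$ spends time $O(\delta)$ in the support of $Pa_0$. Each line $y=\text{const}$ spends time $O(\delta)$ in the supports of $a_0$ and $Pa_0$. For $a_1=a-a_0$, it follows from (7) that
$$\|a_1(t)\|_\infty+\|V(t)\|_\infty\le C\delta^2+C\int_0^t\big(\|a_1\|_\infty+\|V\|_\infty\big)\,d\tau.$$
Hence $a_1$ and $V$ are $O(\delta^2)$. Since $Sg=e^{-\gamma T-Q}(V_t-\gamma V)(T)$, this proves (13). □

For $0\le\lambda_1\le\dots\le\lambda_m$, define
$$W_m(s)=\sup_{\zeta\in\mathbb R}\Big|\sum_{n=1}^me^{i(s\lambda_n+n\zeta)}\Big|.$$

**Lemma 4.** *Let $e_n(x)=\sin nx$ for all $n$, or $e_n(x)=\cos nx$ for all $n$. Let $R=[x_0,x_0+d]\times[t_0,t_0+\delta]$ with $0<x_0<\pi$ and $d\le2\delta$, and let $b\ge0$ be integrable on $R$. Suppose that*
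$$\int_0^\pi Ke_n\,dx=\int_Rb\cos\big((T-t)\lambda_n\big)e_n(x)\,dx\,dt\qquad(1\le n\le m).$$
*If $m\le\lambda_m\le1/(48\delta)$ and $2W_m(2s)+1/\sin x_0\le m/2$, then*
$$\|K\|_1\ge\frac{m}{16W_m(s)}\int_Rb.$$

*Proof.* Put $c_n=\cos(s\lambda_n)e_n(x_0)$ and $\Theta=\sum_{n\le m}c_ne_n$. The product formulas give $\|\Theta\|_\infty\le W_m(s)$. They also give
$$\sum_{n\le m}c_n^2=\frac14\sum_{n\le m}(1+\cos2s\lambda_n)(1\pm\cos2nx_0)\ge\frac14\Big(m-2W_m(2s)-\frac1{\sin x_0}\Big)\ge\frac m8.$$
On $R$ we have $|\cos((T-t)\lambda_n)e_n(x)-c_n|\le3\delta\lambda_m\le1/16$. Therefore $\int_0^\pi K\Theta\ge(m/8-m/16)\int_Rb$. □

The next lemma makes a string imitate a Klein–Gordon equation of large mass. Take $L=\pi$. A *$\delta$-rectangle with corner $(y_0,t_0)$* is a set $[y_0,y_0+d]\times[t_0,t_0+\delta]$ with $\delta/2\le d\le2\delta$. For large integers $k$, let $\Omega_k=[1/k,\pi-1/k]\times[0,T-1/k]$.

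**Lemma 5.** *For each such $k$ there are $c_k>0$ and $m_k$ with the following property. Let $m\ge m_k$ be an integer, let $\delta=1/(100m)$, and let $Q_0$ be any real cosine polynomial. Put*
$$Q_\xi=Q_0-\frac m\xi\cos2\xi y,\qquad\Phi_\xi=\sin(\xi y)\cos\big(\xi(T-t)\big).$$
*Then, for all sufficiently large integers $\xi$,*
$$\|S_{Q_\xi}(\Phi_\xi1_R)\|_1>c_k\delta^{3/2}$$
*for every $\delta$-rectangle $R$ with corner in $\Omega_k$.*

*Proof.* Let $\Lambda=(m^2-\partial_y^2)^{1/2}$ on the circle. For real $\phi$, extended evenly in $y$, put
$$K=\int_0^T\cos((T-t)\Lambda)\phi\,dt,\qquad Z=\int_0^T\Lambda^{-1}\sin((T-t)\Lambda)\phi\,dt.$$
Both are real and even. We first show that
$$\|S_{Q_\xi}(\Phi_\xi\phi)-\tfrac12K\sin\xi y\|_2\to0\qquad(\xi\to\infty).\tag{15}$$

Let $\phi\in C_c^\infty((0,\pi)\times(0,T))$, and let $Y$ solve
$$Y_t+(\partial_y-imP)Y=\phi/(2i),\qquad Y(0)=0.$$
Since $(\partial_y-imP)^2=-\Lambda^2$, we have $Y(T)=(K-Z_y+imZ)/(2i)$.

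Put $E=e^{i\xi(y+T-t)}$ and $\tilde F=E\phi(1-e^{-2i\xi y})/(2i)$, so that $\operatorname{Re}\tilde F=\Phi_\xi\phi$. Using $PE=Ee^{-2i\xi y}$ and $Q_\xi'=Q_0'+2m\sin2\xi y$, we find
$$(\partial_t+\partial_y+Q_\xi'P)(EY)=\tilde F+E\big(B_1e^{-2i\xi y}+B_2e^{-4i\xi y}\big).$$
Here $B_1=Q_0'PY+\phi/(2i)$ and $B_2=imPY$ are smooth and independent of $\xi$. Because $Q_\xi'$ is bounded uniformly in $\xi$, the function
$$\tilde a=E\Big(Y+\frac{B_1e^{-2i\xi y}}{2i\xi}+\frac{B_2e^{-4i\xi y}}{4i\xi}\Big)$$
satisfies $(\partial_t+\partial_y+Q_\xi'P)\tilde a=\tilde F+O(1/\xi)$ and $\tilde a(0)=O(1/\xi)$.

By skew-adjointness, the solution of (7) with $\gamma=0$ and force $\Phi_\xi\phi$ satisfies, in $L^2$,
$$a(T)=\operatorname{Re}\big(e^{i\xi y}Y(T)\big)+O(1/\xi)=\tfrac12\big[(K-Z_y)\sin\xi y+mZ\cos\xi y\big]+O(1/\xi).$$
Taking odd parts gives (15). The operators acting on $\phi$ in (15) are uniformly bounded on $L^2$. Hence (15) holds uniformly on compact subsets of $L^2$, and in particular for the indicators $\phi=1_R$ in the statement.

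For these indicators, apply Lemma 4 to $K$ with $e_n=\cos ny$, $b=1$ and $\lambda_n=\sqrt{m^2+n^2}$. Van der Corput's test [17, Theorem 2.2] states that a real phase with $\nu\le|\vartheta''|\le3\nu$ on $[0,m]$ satisfies
$$\Big|\sum_{n\le m}e^{i\vartheta(n)}\Big|\le C(m\nu^{1/2}+\nu^{-1/2}).$$
For $\vartheta(n)=s\lambda_n+n\zeta$ we may take $\nu=s/(3m)$. So $W_m(s)+W_m(2s)\le C_k\sqrt m$ for $1/k\le s\le T$. For large $m$, Lemma 4 gives $\|K\|_1\ge c_k'\delta^{3/2}$, with $c_k'$ depending only on $k$ and $T$.

Finally,
$$\|K\sin\xi y\|_1\ge\int_0^\pi|K|\sin^2\xi y\,dy\to\tfrac12\|K\|_1,$$
again uniformly by compactness. Together with (15), this proves the lemma with $c_k=c_k'/5$. □

**Theorem 6 (growth).** *Consider the string (3) with initial data in $H_0^1\times L^2$.*

(a) *If $\mu$ is Lipschitz and $|G_p|\le C(1+p^2)$, every optimal control of finite cost satisfies (10).*

(b) *If $\mu=1$ and $\gamma=0$, the same is true without a growth condition.*

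(c) *Let $\mu=1$, and let $\gamma,\ell,T>0$ and $r>2$ be arbitrary. There are initial data and a smooth $G\ge0$, strictly convex in $p$ and satisfying $|G_p|\le C(1+|p|^r)$, with the following property. The problem with $H=u^2/2$ has a unique optimal control, its cost is finite, and it violates (10).*

*Proof.* (a) Here $\psi\in L^1$, so $v\in L^1$ by Lemma 3(d). The functions
$$\omega_j(x)=\sup_{|\theta|\le1/j}|G_p(x,p^\circ(x)+\theta)-\psi(x)|$$
are dominated by $C(1+|p^\circ|^2)$. They tend to zero almost everywhere and in $L^1$. For almost every $z$, both $x^\pm$ are Lebesgue points of every $\omega_j$, and $\omega_j(x^\pm)\to0$.

For small $\varepsilon$ we have $|h_\varepsilon|\le1/j$, and hence $|\rho_\varepsilon|\le\int|h_\varepsilon|\omega_j$. By (13),
$$\limsup_{\varepsilon\to0}|\rho_\varepsilon|/\varepsilon\le C\big(\|\omega_j\|_1+\omega_j(x^+)+\omega_j(x^-)\big).$$
Letting $j\to\infty$ proves (11) almost everywhere; optimality has not yet been used. If $f^\circ$ is optimal, then $D\le0$ almost everywhere. Taking $f\equiv u$ for all rational $u\in[-1,1]$ gives (10).

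(b) Let $E_j$ be the set of $(x,t)\in\Omega$ with $|p^\circ(x\pm(T-t))|\le j$ for both signs. Take $f=u$ on $E_j$ and $f=f^\circ$ elsewhere. Since $\kappa=0$, formula (5) shows that $|h_\varepsilon|\le2T$ and that $h_\varepsilon$ vanishes where $|p^\circ|>j$.

Modify $G$ for $|p|>j+2T$ so that $G_p$ is bounded. This changes neither $J(f_\varepsilon)-J(f^\circ)$ nor the values of $v$ on $E_j$. The expansion proved in (a) then gives (10) on $E_j$. These sets exhaust $\Omega$ up to a null set.

(c) Put $x_*=\ell/2$ and $p^\circ(x)=\theta|x-x_*|^{-1/r}$, where $\theta>0$ will be chosen small. Since $r>2$, we have $p^\circ\in L^2$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $0<\chi'\le1$ on $(0,\infty)$. Define
$$G(x,p)=\frac{p^2}2+\frac{\chi(p-p^\circ(x))}{|x-x_*|},\qquad G(x_*,p)=\frac{p^2}2.$$
The second term vanishes near each point $(x_*,p)$, so $G$ is smooth. Where that term is nonzero, $|x-x_*|^{-1}\le(p/\theta)^r$, which gives the growth bound. Also $G_p(x,p^\circ)=p^\circ$.

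Write $Sg=\Gamma g+\Xi g$, corresponding to the first and second terms of (5). For bounded $g$, the function $\Xi g$ is continuous, and
$$\Xi g(x_*)=\int_\Omega kg$$
for a bounded function $k$ independent of $\theta$. Near $(x_*,T)$, inside the cone $|x-x_*|<T-t$, the function $k$ is close to $-\gamma/2\ne0$.

Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and set
$$v(\cdot,T-s)=-\mathcal P_sp^\circ,\qquad f^\circ=\Pi(v-k).$$
Choose the initial data by solving (3) backwards with the control $f^\circ$ from $(w,w_t)(T)=(0,p^\circ)$. These data have finite energy, $J(f^\circ)<\infty$, and $v$ is the adjoint variable of $f^\circ$.

We claim that every admissible $f=f^\circ+g$ of finite cost satisfies
$$\int_\Omega kg\le0.\tag{16}$$
The identity $f^\circ=\Pi(v-k)$ persists for the odd periodic extensions, and
$$v(x\pm s,T-s)=-\tfrac12e^{-\gamma s}[p^\circ(x)+p^\circ(x\pm2s)]+O(1).$$
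For all but finitely many $s$, this tends to $-\infty$ as $x\to x_*$. For these $s$, therefore, $f^\circ(x\pm s,T-s)\to-1$. Since $g\ge-1-f^\circ$, dominated convergence gives $\Gamma g(x)\ge-o(1)$ as $x\to x_*$ outside a null set.

If (16) failed, we would have $Sg\ge c>0$ almost everywhere near $x_*$. Then $G(x,p^\circ+Sg)\ge\chi(c)/|x-x_*|$ there, and $J(f)=\infty$. This proves (16).

For every $f$ of finite cost, convexity and (9) now give
$$J(f)-J(f^\circ)\ge\int_\Omega\big(f^\circ-(v-k)\big)g-\int_\Omega kg+\frac12\int_\Omega g^2\ge\frac12\int_\Omega g^2.$$
The first integrand is nonnegative because $f^\circ$ is the projection of $v-k$. Thus $f^\circ$ is the unique optimal control.

Condition (10) would require $f^\circ=\Pi(v)$. This is false wherever $k\ne0$ and $|v|<1$. Since $v$ is proportional to $\theta$, that set has positive measure for small $\theta$. □

In (c), finiteness of the cost acts as a hidden state constraint at $x_*$. Damping carries its multiplier from the characteristics into the interior of the cone.

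**Theorem 7 (smoothness).** *Suppose that $|G_p(x,p)-G_p(x,p')|\le\omega(|p-p'|)$, where $\omega$ is nondecreasing and $\omega(r)\le C(1+r)$. Then (11) holds at a regular point in each of the following cases, the conditions on $\omega$ being taken as $r\to0$.*

(a) *The equation satisfies (2), and $\omega(r)=o(r^{1/3})$.*

(b) *The equation is the beam, and $\omega(r)=o(r^{1/7})$.*

(c) *The equation is the beam, $g$ is constant, $s/\pi$ is rational, and $\omega(r)=o(1)$.*

(d) *The equation is a string of Lipschitz density, and $\omega(r)=o(1)$.*

*Proof.* Take $\alpha=1/3$, $1/7$, $0$ and $0$, respectively. In each case Lemma 3 gives $\int|h_\varepsilon|^{1+\alpha}\le C\varepsilon$. For every $\eta>0$ we have $r\omega(r)\le\eta r^{1+\alpha}+C_\eta r^2$. By Lemma 3(a),
$$|\rho_\varepsilon|\le\int|h_\varepsilon|\,\omega(|h_\varepsilon|)\le C\eta\varepsilon+C_\eta'\varepsilon^{3/2}.$$
Hence $\rho_\varepsilon=o(\varepsilon)$. □

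**Theorem 8 (sharpness for the beam).** *Consider the beam with zero data, $f^\circ=0$ and a constant $f\equiv u\ne0$. Let $x_0\in(0,\pi)$ be arbitrary.*

(a) *If $s/\pi$ is irrational, then $\limsup_{\varepsilon\to0}\varepsilon^{-7/8}\|h_\varepsilon\|_1>0$.*

(b) *In problem $(P_\alpha)$ with $0<\alpha\le1/7$, expansion (11) holds if and only if $s/\pi$ is rational.*

(c) *Let $G=|p|^{1+\alpha}$ with $0<\alpha<1/7$, and let $H(z,u)=-u$. Then $f^\circ=0$ is not optimal and maximizes the Hamiltonian at no point. Nevertheless, for $t_0$ outside a null set independent of $x_0$ and $u$,*
$$\big(J(f_\varepsilon)-J(0)\big)/\varepsilon\to+\infty.$$

*Proof.* Take $\lambda_n=n^2$. We use the estimate of [9], as stated in [8, Theorem 2.1]. If $j,q$ are coprime and $|s/\pi-j/q|\le q^{-2}$, then for every $m$,
$$W_m(s)\le C\big(m/\sqrt q+\sqrt q\big),\tag{17}$$
with an absolute constant $C$.

Let $s/\pi$ be irrational. Applying (17) to the convergents of $2s/\pi$ shows that $W_m(2s)=o(m)$. By (14), Lemma 4 applies to $K_\varepsilon/u$ with $b=e^{-\gamma(T-t)}$. For large $m$ and $48\delta m^2\le1$ it gives
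$$\|h_\varepsilon\|_1\ge c\,\varepsilon\,m/W_m(s)-C\varepsilon.\tag{18}$$
Let $m$ run through the denominators of the convergents of $s/\pi$, and take $\delta=1/(48m^2)$. Then $W_m(s)\le C\sqrt m$, and $\sqrt m$ is a constant multiple of $\varepsilon^{-1/8}$. This proves (a). Part (b) follows from (a), (12) and Theorem 7(c).

In (c) we have $v=0$ and $\mathcal H(z,u)=u$, which is not maximal at $u=0$. For small constant controls $\theta>0$, we have $J(\theta)=O(\theta^{1+\alpha})-\theta|\Omega|<J(0)$.

By the Borel–Cantelli lemma, for almost every $s$ the denominators satisfy $\log q_{n+1}/\log q_n\to1$. Using the first denominator exceeding $m$ in (17) gives $W_m(s)\le m^{1/2+o(1)}$. With $m=\lfloor(48\delta)^{-1/2}\rfloor$, inequality (18) becomes $\|h_\varepsilon\|_1\ge\varepsilon^{7/8+o(1)}$ as $\varepsilon\to0$. Therefore
$$J(f_\varepsilon)-J(0)\ge\varepsilon^{7(1+\alpha)/8+o(1)}-\varepsilon.$$
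Since $7(1+\alpha)/8<1$, the claim follows. □

**Theorem 9 (sharpness for the whole class).** *Fix $\gamma\ge0$ and $T>0$. Let $\sigma$ be a concave modulus of continuity with $\sigma(r)/r\to\infty$ as $r\to0$. There is a string (3) with $|\mu(x)-\mu(x')|\le C\sigma(|x-x'|)$ for which, with $f^\circ=0$, the following hold.*

(a) *There is a continuous admissible $f$ such that, at every $z\in\Omega$,*
$$\limsup_{\varepsilon\to0}\varepsilon^{-3/4}|\log\varepsilon|\,\|h_\varepsilon\|_1>0.$$
*For every $0<\alpha<1/3$, expansion (11) fails in problem $(P_\alpha)$ at every point.*

(b) *There are an admissible $f$ and a point $z$ with $\limsup_{\varepsilon\to0}\varepsilon^{-3/4}\|h_\varepsilon\|_1>0$. Expansion (11) fails at this regular point in problem $(P_{1/3})$.*

*Proof.* Let $\mathcal X$ be the closure of the cosine polynomials on $[0,\pi]$ in the norm
$$\|Q\|_\infty+\sup_{y\ne y'}\frac{|Q(y)-Q(y')|}{\sigma(|y-y'|)}.$$
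In Lemma 5, the increments of $Q_\xi-Q_0$ over a distance $r$ are at most $2m\min(r,1/\xi)$. By concavity, the second term of its norm is at most $2m/(\xi\sigma(1/\xi))$. Hence $Q_\xi\to Q_0$ in $\mathcal X$.

Consider the triples $(Q,F,\hat F)$ with $Q\in\mathcal X$, $\|Q\|_\infty<1/4$, $F\in C([0,\pi]\times[0,T])$, and $\hat F$ measurable with $|\hat F|\le1$. Use the uniform metric for $F$ and the $L^2$ metric for $\hat F$. The triples form an open subset of a complete metric space.

Fix $k_0$ with $(\pi/2,T/2)\in\Omega_{k_0}$. For $k\ge k_0$, let $\mathcal O_k$ be the set of triples for which some $\delta<1/(2k)$ satisfies both of the following conditions.

1. $\|S_Q(F1_R)\|_1>\delta^{3/2}/|\log\delta|$ for all $\delta$-rectangles with corner in $\Omega_k$.
2. $\|S_Q(\hat F1_R)\|_1>c_{k_0}\delta^{3/2}$ for all $\delta$-rectangles with corner $(\pi/2,T/2)$.

For fixed $\delta$ the rectangles form a compact family. By the continuity of $S_QF$ established in Section 2, $\mathcal O_k$ is open.

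To prove that it is dense, take $(Q_0,F_0,\hat F_0)$ with $Q_0$ a cosine polynomial, and let $\eta>0$. Lemma 3(d) with $\gamma=0$ gives $\|S_{Q_0}(F_01_R)\|_1\le C_0\delta^2$ for all $\delta$-rectangles. Choose $m\ge\max(m_k,m_{k_0})$ so large that $\delta=1/(100m)$ satisfies $\delta<\min(\eta,1/(2k))$ and
$$\eta c_k\delta^{3/2}-(C_0+1)\delta^2>\delta^{3/2}/|\log\delta|.$$
For large $\xi$, continuity gives $\|S_{Q_\xi}(F_01_R)\|_1\le(C_0+1)\delta^2$ uniformly in $R$. By Lemma 5, $Q=Q_\xi$ and $F=F_0+\eta\Phi_\xi$ then satisfy condition 1.

Let $\hat F=\Phi_\xi$ on the largest rectangle in condition 2, and $\hat F=\hat F_0$ elsewhere. Lemma 5 gives condition 2 for large $\xi$, and $\|\hat F-\hat F_0\|_2\le3\eta$. Thus $\mathcal O_k$ is dense.

By Baire's theorem some triple belongs to every $\mathcal O_k$. Define $\ell=X(\pi)$ and $\mu(X(y))=e^{4Q(y)}$. Since $1/2<e^{2Q}<2$, this density has the required modulus. Moreover, each square $R_\varepsilon$ is a $\delta$-rectangle in the variables $(y,t)$, and its corner lies in $\Omega_k$ for all large $k$.

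Take $f=ce^{3Q-\gamma t}F$ in (a). In (b), take $f=ce^{3Q-\gamma t}\hat F$ and $z=(X(\pi/2),T/2)$. Here $c>0$ is small enough that $|f|\le1$. The error in (6) is $O(\delta^2)$, so conditions 1 and 2 give the two lower bounds. The failure of (11) follows from (12). □

## 5. Conclusion

For damped strings of Lipschitz density with finite-energy data, the maximum principle for the index (8) extends from linear to quadratic growth of $G_p$, and to no higher power. Smoothness and convexity of the cost do not remove this limit.

For square needles, the critical Hölder exponents of $G_p$ are $1/3$ for the class (1)–(2) and $1/7$ for the beam (4), and the expansion can fail at both endpoints. These two limits concern the method. For the integrands of Theorems 8 and 9 the terminal cost is Fréchet differentiable on $L^2$, so optimal controls still satisfy (10), as variations that shrink in time only show [5].

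The positive results have been proved for the index (8) without integral constraints. We have not determined the growth threshold for non-Lipschitz densities or the smoothness threshold for beams with variable coefficients.
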